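# Pooling Subjects to Separate Sudden from Smooth Graph Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jump in an edge of a time-varying graph may be too small to distinguish from smooth drift in any one subject. We ask how much is gained from $m$ subjects with $n$ scans each, when every subject has its own drift and jumps at its own time. The minimax detection boundary has a threshold. Below a polynomial number of subjects, pooling improves it by at most a constant factor. Above that number, it passes through infinitely many regimes, each attained by a U-statistic of a different even order. For twice differentiable covariances and a fixed spread of jump times, the threshold is $m=n^{3/10}$, and the quadratic statistic becomes optimal only at $m=n^{8/17}$. Away from the threshold, our upper and lower bounds match up to constants.

## 1 INTRODUCTION

The edges of a dynamic network can drift gradually or change at once. Ji et al. (2020) formalize this distinction for Gaussian graphical models: their null hypothesis allows the precision matrix to move continuously, and their alternative is a discontinuity. We study this problem for a population of subjects.

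### 1.1 Motivation

Ji et al. apply their test separately to fifteen viewers of one film and display the edges found in at least three of them. They list the absence of a population model as a limitation.

Averaging the subjects does not remove this limitation. If viewers switch at different moments, the average of their steps is a ramp, and a ramp belongs to the null hypothesis. The same ambiguity underlies the debate on stepping versus ramping neurons (Latimer et al., 2015). How many subjects does it take to establish that a change is sudden, when no single subject reveals it?

### 1.2 Related Works

For one series, jumps in a smoothly varying graph are treated by Ji et al. (2020) and Xu, Chen and Wu (2020). For many series, sharp detection boundaries are known when the signals are piecewise constant and their changes are aligned (Chan and Walther, 2015; Liu, Gao and Samworth, 2021; Xiang and Gao, 2024). Those null hypotheses contain no drift that could imitate a jump. We know of no minimax result that combines individual drift with individual jump times.

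Several of our tools have precedents. Müller and Stadtmüller (1999) detect discontinuities through squared differences, and Aït-Sahalia and Jacod (2009) use higher powers. Unbiased estimation of even powers, paired with moment-matching lower bounds, goes back to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011). Aronow and Lopatto (2026) match moments of random Hölder functions in a variance estimation problem. Our lower bound must match the moments of a randomly located step at all scales simultaneously. It does so on a hyperbolic cross, an index set familiar from approximation theory (Smolyak, 1963).

### 1.3 Time-varying Gaussian Graphical Models

Subjects $i=1,\dots,m$ are independent. Subject $i$ provides $n$ independent pairs $(T_{ia},X_{ia})$, where $T_{ia}$ is uniform on $[0,1]$ and
$$X_{ia}\mid T_{ia}=t\ \sim\ N_p(0,\Sigma_i(t)),\qquad \Theta_i(t)=\Sigma_i(t)^{-1}.$$

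Fix $\beta>1$, $L>0$ and $\Lambda\ge2$, and put $\bar\beta=\lceil\beta\rceil-1$. Each $\Sigma_i$ is right continuous, has eigenvalues in $[1/\Lambda,\Lambda]$, and has finitely many discontinuities. On every interval between them, each entry $f$ satisfies
$$|f^{(\bar\beta)}(t)-f^{(\bar\beta)}(s)|\le L|t-s|^{\beta-\bar\beta}.$$
The case $\beta=2$ corresponds to Assumption 2 of Ji et al. Superscripts $\pm$ denote one-sided limits.

### 1.4 Our Contributions

1. We find the number of subjects below which no test improves on the single-subject rate.
2. Above that number, we find the minimax rate as a function of $n$, $m$, $p$ and the spread of the jump times.
3. We attain these rates with explicit tests that need neither graph estimates nor sparse precision matrices.

## 2 METHODS

### 2.1 Inference of a Shared Graph Change

Let $W\subset[1/4,3/4]$ be a known interval of length $w\ge0$, such as one scene of a film. Subject $i$ *responds on a node set $E$ at level $\rho$* if:

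- $\Sigma_i$ has a discontinuity $t_i\in W$, and no other within distance $\rho^{1/\beta}$ of it;
- $\Delta_i=\Theta_i^+(t_i)-\Theta_i^-(t_i)$ vanishes outside $E\times E$ and has an off-diagonal entry of absolute value at least $\rho$.

For a fixed $k_0\ge2$, we test
$$
\begin{aligned}
H_0&:\ \text{no }\Sigma_i\text{ has a discontinuity},\\
H_1(\rho)&:\ \text{for some }|E|\le k_0,\text{ at least }m/2\text{ subjects respond on }E\text{ at level }\rho .
\end{aligned}
$$
The set $E$, the times and the signs of the jumps are unknown. The *detection boundary* $\rho^*$ is the infimum of those $\rho$ for which some test has worst-case type I and type II errors summing to at most $1/2$.

### 2.2 Test Statistic for Graph Change

Let $\kappa$ be a bounded function supported on $[1,2]$ with $\int u^d\kappa(u)\,du=\mathbf 1\{d=0\}$ for $0\le d\le\bar\beta$. Put $\psi(u)=\kappa(u)-\kappa(-u)$. For a bandwidth $h$, let $\mathcal G$ consist of the multiples of $h/(\bar\beta+1)$ within distance $h$ of $W$. For an entry $(j,k)$ and $s\in\mathcal G$, define
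$$Z_{ia}(s)=h^{-1}\psi\Big(\frac{T_{ia}-s}{h}\Big)X_{iaj}X_{iak},\qquad \theta_i(s)=\mathbb E Z_{ia}(s).$$
Thus $\theta_i(s)$ compares right and left extrapolations of one covariance entry. For even $K$, an unbiased estimator of $\theta_i(s)^K$ is
$$U_i(s)=\binom nK^{-1}\sum_{a_1<\dots<a_K}Z_{ia_1}(s)\cdots Z_{ia_K}(s).$$

### 2.3 Hypothesis Testing

Write
$$\lambda=n\rho^{2+1/\beta},\qquad q=\min\{1,\rho^{1/\beta}/w\},\qquad \tilde m=m/\log(2p),$$
with $q=1$ when $w=0$. Drift of size $\rho$ takes time of order $\rho^{1/\beta}$. The quantity $\lambda$ is one subject's signal-to-noise ratio over that time, and $q$ is the fraction of $W$ that it covers. The constants below are chosen in Note A, and $\alpha=1/(5k_0^2)$.

**Algorithm 1 (individual scan).** Take $h=c_1\rho^{1/\beta}$. Reject if $|n^{-1}\sum_aZ_{ia}(s)|>c_2\rho$ for some subject, entry and grid point.

**Algorithm 2 (pooled test of order $K$).**

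1. Take $h=c_1\rho^{1/\beta}q^{1/(K\beta-1)}$.
2. Form $B=\lceil C_1\log(2p)\rceil$ disjoint groups of $m'=\lfloor m/B\rfloor$ subjects.
3. For each entry $(j,k)$, flag a group if the sum of $U_i(s)$ over its subjects and over $s\in\mathcal G$ exceeds $c_2m'\rho^K$.
4. Reject if, for some entry, more than $\alpha B/2$ groups are flagged.

## 3 THEORETICAL RESULTS

**Assumption 1.** For a constant $A$, we have $2\le p\le n^A$ and $1\le m\le n^{4\beta-3}$.

Fix $\eta>0$. All statements concern sufficiently large $n$, and constants depend only on $\beta,L,\Lambda,k_0,A,\eta$. The critical number of subjects is
$$m^*=\max\big\{1,\ w\,n^{1/(2\beta+1)}\big\}^{1+1/\beta}.$$
The quantity $wn^{1/(2\beta+1)}$ counts the single-subject bandwidths that fit in $W$.

**Theorem 1.** *Under Assumption 1, Algorithm 1 gives $\rho^*\lesssim(\log n/n)^{\beta/(2\beta+1)}$. If $m\le n^{-\eta}m^*$, then*
$$\rho^*\asymp(\log n/n)^{\beta/(2\beta+1)}.$$

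In this range, polynomially many subjects give the same rate as one. Beyond it the rate improves.

**Theorem 2.** *Under Assumption 1, if $m\ge n^\eta m^*$, then $\rho^*\asymp\bar\rho$, where*
$$\bar\rho=\min_{K=2,4,6,\dots}\max\left\{\big(n\tilde m^{1/K}\big)^{-\frac{\beta}{2\beta+1}},\ \left(\frac{w^{\beta+1}}{(n\tilde m^{1/K})^{K\beta-1}}\right)^{\frac1{(2\beta+1)K-1}}\right\}.$$
*The minimizing $K$ is bounded by a constant, and Algorithm 2 with this $K$ attains the rate.*

Both lower bounds use block-diagonal precision matrices with blocks of size at most two. They therefore also hold in the sparse parameter space of Ji et al.

**Corollary 1.** *Under Assumption 1, let $w>0$ be fixed and $m=\lfloor n^\gamma\rfloor$. Then $\rho^*=n^{-e(\gamma)+o(1)}$, where*
$$e(\gamma)=\sup_{K=2,4,\dots}\ \frac{(K+\gamma)(K\beta-1)}{K((2\beta+1)K-1)}.$$
*This equals $\beta/(2\beta+1)$ for $\gamma\le\gamma^*=\frac{\beta+1}{\beta(2\beta+1)}$. It has infinitely many linear pieces, which accumulate at $\gamma^*$ from the right.*

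For $\beta=2$ the regimes are as follows.

| Range of $\gamma$ | Exponent $e(\gamma)$ | Optimal test |
|---|---|---|
| $[0,\ 3/10]$ | $2/5$ | individual scan |
| $(3/10,\ 72/191)$ | infinitely many pieces | $K=6,8,10,\dots$ |
| $[72/191,\ 8/17]$ | $7(4+\gamma)/76$ | $K=4$ |
| $[8/17,\ 5]$ | $(2+\gamma)/6$ | $K=2$ |

With synchronized jumps ($w=0$), the exponent is $(2+\gamma)/5$ for every $\gamma\in(0,5]$.

**Remark.** A jump contributes about $\rho^K$ at one location. Under the null, drift can contribute $h^{K\beta}$ at each of $w/h$ locations. A larger $K$ suppresses this accumulated drift and permits a wider bandwidth, but it gains less from additional subjects. The theorems show that no other test improves on this compromise.

## 4 DISCUSSION

Uncertainty about timing changes what a population can reveal about sudden change. With synchronized jumps, any polynomial number of subjects improves the rate. With a fixed spread and $\beta=2$, about $n^{3/10}$ subjects are needed first. The film study has $n=3539$ and $m=15$, while $n^{3/10}\approx12$. This comparison ignores constants, but it suggests that the threshold occurs at realistic sample sizes.

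The results are theoretical, and we report no simulations or data analysis. They assume independent scans and known class parameters. They concern the existence of a shared change and do not identify its edges. The least favorable alternative gives each subject a random number of jumps, and we do not treat the subclass with exactly one jump per subject.

## SUPPLEMENTARY NOTES

Define
$$I_K(\rho)=\tilde m\,\lambda^K q^{K(\beta+1)/(K\beta-1)}.$$
The $K$th term in the definition of $\bar\rho$ is the solution of $I_K(\rho)=1$. Also, $I_K(c\rho)\le c^{2K}I_K(\rho)$ for $c\le1$.

Suppose $m\ge n^\eta m^*$. The exponent of $q$ decreases to $1+1/\beta$ as $K\to\infty$, so some fixed $K$ has $I_K(n^{-\beta/(2\beta+1)})\ge n^{\eta/2}$. Hence $\lambda\le n^{-\eta'}$ at $\rho=\bar\rho$, for a constant $\eta'>0$. Since $I_K\le m\lambda^K$, the minimizing $K$ is bounded. The same inequality gives $\bar\rho\ge(n\sqrt m)^{-\beta/(2\beta+1)}$, and Assumption 1 then yields
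$$n\bar\rho^{\,2/(2\beta-1)}\ge n^{(\beta-1)/(4\beta^2-1)}\to\infty.\tag{1}$$

### A. Upper Bounds

**Lemma 1.** *Under $H_0$, always $|\theta_i(s)|\le Ch^\beta$. There is $c>0$ such that, if $h\le c\rho^{1/\beta}$ and subject $i$ responds on $E$, then $|\theta_i(s)|\ge c\rho$ for some $(j,k)\in E\times E$ and $s\in\mathcal G$.*

*Proof.* The first claim follows from Taylor's formula, because $\psi$ annihilates polynomials of degree at most $\bar\beta$.

For the second, drop the index $i$. At the jump, $\Sigma^--\Sigma^+=\Sigma^-\Delta\Sigma^+$, so
$$\langle\Delta,\Sigma^--\Sigma^+\rangle=\|(\Sigma^-)^{1/2}\Delta(\Sigma^+)^{1/2}\|_F^2\ge\Lambda^{-2}\|\Delta\|_F^2.$$
Hence some entry of $\Sigma$ in $E\times E$ jumps by at least $\rho/(\Lambda^2k_0)$.

Let $P$ be the difference of that entry's right and left Taylor polynomials at the jump time $t_i$. For $|s-t_i|<h$, the two halves of the kernel lie on opposite sides of $t_i$ and within $3h$ of it. Thus $\theta(s)=P(s)+O(h^\beta)$. There are at least $\bar\beta+1$ consecutive grid points of this kind. By Lagrange interpolation, one of them has $|P(s)|\ge c'|P(t_i)|$. ∎

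**Upper bound in Theorem 1.** We have $\mathbb E|Z_{ia}(s)|^r\le r!\,C^rh^{1-r}$. Bernstein's inequality and a union bound over polynomially many indices show that all sample means are within $C\sqrt{\log n/(nh)}$ of their expectations, with probability tending to one. Choose $c_2$ and then $c_1$ small, according to Lemma 1. Algorithm 1 then succeeds when $\rho$ is a large multiple of $(\log n/n)^{\beta/(2\beta+1)}$. ∎

**Upper bound in Theorem 2.** Fix an entry and a group. Let $Y=\sum_{i,s}U_i(s)$ and $\mu=\mathbb EY=\sum_{i,s}\theta_i(s)^K$. The Hoeffding decomposition gives, with the subject index suppressed,
$$\operatorname{Cov}(U(s),U(s'))=\sum_{r=1}^K\binom Kr^2\binom nr^{-1}\big(\theta(s)\theta(s')\big)^{K-r}\operatorname{Cov}(Z(s),Z(s'))^r.$$
Each kernel overlaps a bounded number of others, and $\operatorname{Var}Z(s)\le C/h$. For disjoint kernels, $\operatorname{Cov}(Z(s),Z(s'))=-\theta(s)\theta(s')$.

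Put $V^2=m'|\mathcal G|(nh)^{-K}$. Using $\sum|\theta|^{2K-2}\le\mu^{2-2/K}$ and $(nh)^{-1}\le V^{2/K}$, we obtain
$$\operatorname{Var}Y\le C\big(V^2+V^{2/K}\mu^{2-2/K}+\mu^2/n\big).\tag{2}$$

Under $H_1(\rho)$, Lemma 1 and the pigeonhole principle give one entry for which at least $m/(2k_0^2)$ subjects have some $|\theta_i(s)|\ge c\rho$. At least $2\alpha m$ of them belong to the groups. So at least $\alpha B$ groups contain at least $\alpha m'$ of them. For small $c_2$, these groups have $\mu\ge2\zeta$, where $\zeta=c_2m'\rho^K$.

Under $H_0$,
$$\mu\le Cm'(1+w/h)h^{K\beta}\le Cc_1^{K\beta-1}m'\rho^K\le\zeta/2$$
for small $c_1$.

Finally, $1+w/h\le Cq^{-K\beta/(K\beta-1)}$, which gives $\zeta^2/V^2\ge cI_K(\rho)$. Take $\rho$ to be a large multiple of $\bar\rho$. By (2) and Chebyshev's inequality, a null group is flagged with probability at most $\alpha/4$. Each of the $\alpha B$ groups above is flagged with probability at least $3/4$. Groups are independent, so Hoeffding's inequality bounds the two errors by $p^2e^{-\alpha^2B/8}$ and $e^{-\alpha B/8}$. Both are small for large $C_1$. ∎

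### B. Smooth Functions That Imitate a Step

Let $\varphi$ be smooth and nonincreasing on $[0,\infty)$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Define
$$S(u)=\varphi(u)\mathbf 1\{u\ge0\},\qquad S_l(u)=S(2^lu)-S(2^{l+1}u),\quad l\ge0.$$
Each $S_l=S_0(2^l\cdot)$ is smooth, nonnegative and supported in $[2^{-l-2},2^{-l}]$. Moreover, $\sum_lS_l=S$ away from zero.

Let $\tau$ be uniform on $[1,2]$. For $\mathbf l\in\mathbb N_0^K$, write $|\mathbf l|=\sum_jl_j$ and
$$M_{\mathbf l}(t_1,\dots,t_K)=\mathbb E\prod_jS_{l_j}(t_j-\tau).$$
Let $\|g\|$ be the sum of the supremum norm and the $\beta$-Hölder seminorm. Let $\mathcal B$ be the set of real functions supported in $(0,4)$ with $\|g\|\le1$. In Lemmas 2 and 3, $C$ does not depend on $D$ or $K$.

**Lemma 2.** *Fix an integer $D$ and numbers $z_K>0$ for even $K$ with $2\le K\le D$. Put $\mathcal L_K=\{\mathbf l\in\mathbb N_0^K:2^{-|\mathbf l|}\ge z_K\}$. There is a signed measure $\sigma$ on $\mathcal B$, of total mass zero, such that for $1\le K\le D$,*
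$$\int g^{\otimes K}d\sigma(g)=\begin{cases}\sum_{\mathbf l\in\mathcal L_K}M_{\mathbf l},&K\text{ even},\\0,&K\text{ odd}.\end{cases}$$
*Its total variation satisfies*
$$\|\sigma\|_{TV}\le C^D\sum_K\sum_{\mathbf l\in\mathcal L_K}2^{\beta|\mathbf l|-\max\mathbf l}.\tag{3}$$

*Proof.* Suppose that $l_1=\max\mathbf l$. Take a smooth $\chi$ supported in $(0,4)$ and equal to one on $[1,3]$. For $j\ge2$, Fourier inversion gives
$$S_{l_j}(t-\tau)=\chi(t)\int\hat S_0(\xi)\,e^{\mathrm i\xi2^{l_j}(t-\tau)}\,d\xi .$$
So $M_{\mathbf l}$ is an integral, against $\prod_{j\ge2}\hat S_0(\xi_j)$, of tensor products with factors
$$G(t_1)=\mathbb E\Big[S_{l_1}(t_1-\tau)\,e^{-\mathrm i\tau\sum_{j\ge2}\xi_j2^{l_j}}\Big]\qquad\text{and}\qquad\chi(t_j)e^{\mathrm i\xi_j2^{l_j}t_j}.$$
The plane wave has norm at most $C(1+|\xi_j|)^\beta2^{\beta l_j}$.

Only an interval of length at most $2^{-l_1}$ contributes to the expectation defining $G$. Hence $|G^{(r)}|\le C2^{(r-1)l_1}$ for $r\le\bar\beta+1$, and $\|G\|\le C2^{(\beta-1)l_1}$.

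Separate real and imaginary parts and use the rapid decay of $\hat S_0$. This represents $M_{\mathbf l}$ as a signed mixture of products $g_1\otimes\dots\otimes g_K$ with $g_j\in\mathcal B$, of total variation at most $C^K2^{\beta|\mathbf l|-\max\mathbf l}$.

The sum over $\mathcal L_K$ is symmetric, so we may symmetrize each product. With independent random signs $\epsilon_j$, the polarization identity reads
$$\operatorname{Sym}(g_1\otimes\dots\otimes g_K)=\frac{K^K}{K!}\,\mathbb E\Big[\epsilon_1\cdots\epsilon_K\Big(\frac1K\sum_j\epsilon_jg_j\Big)^{\otimes K}\Big].$$
We obtain a signed mixture of powers $g^{\otimes K}$ with $g\in\mathcal B$, at an additional cost of at most $e^K$.

It remains to remove the moments of the other orders. A polynomial of degree at most $D$ that is bounded by one on $[-1,1]$ has coefficients at most $C^D$. By the Hahn–Banach theorem, there is therefore a signed measure $\omega_K$ on $[-1,1]$ with $\|\omega_K\|_{TV}\le C^D$ and
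$$\int x^rd\omega_K=\mathbf 1\{r=K\},\qquad 0\le r\le D.$$
Replace $g$ by $xg$, integrate against $\omega_K$, and sum over even $K$. ∎

### C. Lower Bounds

#### C.1 The priors

Give each subject a Poisson$(2n)$ number of scans. This experiment reproduces the original one except with probability $me^{-cn}=o(1)$, and disjoint time intervals now carry independent data.

Split the nodes into $\lfloor p/2\rfloor$ independent pairs, leaving any remaining node isolated. Each pair has unit variances and a time-varying correlation $f$.

Put $H=C_0\rho^{1/\beta}$ for a large constant $C_0\ge1$. Suppose for now that $w\ge64H$. Place $M=\lfloor w/(4H)\rfloor$ disjoint cells of length $4H$ in $W$. On a cell with left end $t_0$, set $f(t)=\rho\,g((t-t_0)/H)$, where $g$ is drawn from one of the priors below. Set $f=0$ outside the cells.

Let $\pi=4/M$, so that $\pi\le1/4$ and $\pi\asymp q$. Let $J$ be the law of $\pm S(\cdot-\tau)$ with a fair random sign. Whenever
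$$\pi\|\sigma\|_{TV}\le1,\tag{4}$$
we can define probability measures
$$\nu_0=\pi\sigma^++b_0\delta_0,\qquad \nu_1=\pi J+\pi\sigma^-+b_1\delta_0.$$
Here $\sigma^\pm$ are the positive and negative parts of $\sigma$, and $\delta_0$ is the point mass at the zero function. Since $\sigma$ has mass zero, $b_0\ge1/2$ and $b_1\ge1/4$. The difference is
$$\nu=\nu_1-\nu_0=\pi(J-\delta_0-\sigma).$$

Under the null prior, all subjects, pairs and cells draw independently from $\nu_0$. Under the alternative prior, one uniformly chosen pair, common to all subjects, uses $\nu_1$ instead.

All functions vanish near the cell boundaries. Their Hölder constants between jumps are at most $C\rho H^{-\beta}\le L$, so the null prior is supported in $H_0$.

Under the alternative, jumps are at least $3H$ apart and change the off-diagonal precision entry by $\rho/(1-\rho^2)$ in absolute value. A subject has no jump with probability at most $e^{-4}$. By Markov's inequality, $H_1(\rho)$ holds with prior probability at least $1-2e^{-4}$.

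Let $\chi^2$ be the divergence of the $\nu_1$-mixture from the $\nu_0$-mixture for one subject, pair and cell. Given the scan times, the likelihood ratios of different pairs are independent under the null and have mean one. The divergence for the whole experiment is therefore
$$\frac{(1+\chi^2)^{mM}-1}{\lfloor p/2\rfloor}.$$
This is at most $0.06$ if
$$mM\chi^2\le\tfrac1{100}\log(2p).\tag{5}$$
The errors of any test then sum to more than $1/2$. Thus (4) and (5) imply $\rho^*\ge\rho$.

#### C.2 The divergence on one cell

Put $N=2nH$, $b=N\rho^2=2C_0\lambda$ and $\delta=(1+b)/N$. Define
$$V_K=\int_{v\in[0,1]^K,\ \prod_j v_j\le z_K}\min_jv_j\,dv .$$

**Lemma 3.** *If (4) holds, $\delta\le1$ and $1\le x\le1/(2\rho^2)$, then*
$$\chi^2\le\pi^2e^b\sum_{\substack{2\le K\le D\\K\text{ even}}}C^K\min(1,b)^K(V_K+\delta^3)\ +\ 8x^{-D-1}e^{8bx}.\tag{6}$$

*Proof.* Let $\mathcal R_g$ be the likelihood ratio of $g$ against the zero function. Bivariate normal density ratios with correlations $u$ and $u'$ have inner product $1/(1-uu')$. Consequently,
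$$\mathbb E_0\mathcal R_g\mathcal R_{g'}=\exp\Big(N\sum_{d\ge1}\rho^{2d}\int(gg')^d\Big).$$
The null mixture has density at least $b_0\ge1/2$. Expanding the exponential gives
$$\chi^2\le2\,\mathbb E_0\Big(\int \mathcal R_g\,d\nu\Big)^2=2\sum_{r\ge1}\frac{N^r}{r!}\sum_{d_1,\dots,d_r\ge1}\rho^{2K}\int_{[0,4]^r}F_{\mathbf d}(t)^2\,dt,\tag{7}$$
where $K=\sum_jd_j$ and $F_{\mathbf d}(t)=\int\prod_jg(t_j)^{d_j}d\nu(g)$.

*Terms with $K>D$.* Use $|F_{\mathbf d}|\le2$ and insert the factor $x^{K-D-1}\ge1$. These terms sum to at most
$$8x^{-D-1}\exp\Big(\frac{4Nx\rho^2}{1-x\rho^2}\Big)\le8x^{-D-1}e^{8bx}.$$

*Terms with $K\le D$.* Odd $K$ contribute nothing. For even $K$, Lemma 2 cancels all levels in $\mathcal L_K$. The remaining levels have $2^{-|\mathbf l|}<z_K$, and $S_l(u)\ne0$ implies $u\le2^{-l}$. Therefore
$$0\le F_{\mathbf d}(t)\le\pi\,\mathbb P(t-\tau\mathbf 1\in\Omega),\qquad\Omega=\Big\{v\in[0,1]^r:\prod_jv_j^{d_j}\le z_K\Big\}.$$
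With an independent copy $\tau'$ of $\tau$, it follows that
$$\int F_{\mathbf d}^2\le\pi^2\,\mathbb E\operatorname{Leb}\{v\in\Omega:\min v\ge|\tau-\tau'|\}\le2\pi^2\int_\Omega\min v\,dv.$$

Split $\Omega$ into two parts. In the first, $v_j\ge\delta$ whenever $d_j\ge2$. For each $j$, adjoin $d_j-1$ new coordinates ranging over $[v_j/2,v_j]$. The resulting points lie in the domain of $V_K$, and their smallest coordinate is at least $\frac12\min v$. So this part of the integral is at most $2(2/\delta)^{K-r}V_K$.

In the second part, $r<K$ and some $v_j<\delta$. This part is at most $r\delta^2\le r\delta^{3-(K-r)}$.

Hence $\int F_{\mathbf d}^2\le C^K\pi^2\delta^{r-K}(V_K+\delta^3)$. Finally,
$$\frac{N^r\rho^{2K}}{r!}\,\delta^{r-K}=\frac{(1+b)^r}{r!}\Big(\frac b{1+b}\Big)^K\le e^{1+b}\min(1,b)^K,$$
and there are $2^{K-1}$ vectors $\mathbf d$ with sum $K$. ∎

#### C.3 Lower bound in Theorem 2

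**Proposition 1.** *For every $\eta'>0$ there is $c_0>0$ with the following property. If $\lambda\le n^{-\eta'}$, $n\rho^{2/(2\beta-1)}\ge1$, and $I_K(\rho)\le c_0$ for all even $K$, then $\rho^*\ge\rho$.*

*Proof.* The hypotheses give $b\le1$ and $N\ge2$, so we may take $x=1/b$.

Suppose first that $w<64H$. Use one cell, with $\nu_0=\delta_0$, and let $\nu_1$ place a step of random sign at a fixed point of $W$. In (7) the term with $K=1$ vanishes. The bound for $K>D$, with $D=1$, gives $\chi^2\le Cb^2$. Here $q\ge c$, so $m\chi^2\le CI_2(\rho)\log(2p)$. This proves (5) with $M=1$.

Now suppose that $w\ge64H$. Choose a constant $D$ so large that $mMb^{D+1}\to0$. At most $(Kj-s+1)^K$ vectors have $|\mathbf l|=s$ and $\max\mathbf l=j$, and necessarily $j\ge s/K$. Therefore
$$\sum_{|\mathbf l|=s}2^{-\max\mathbf l}\le C_K2^{-s/K}.$$
Summing over $s$ in (3), and over dyadic boxes in the definition of $V_K$, gives
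$$\|\sigma\|_{TV}\le C\sum_Kz_K^{-(\beta-1/K)},\qquad V_K\le Cz_K^{1+1/K}.$$

Take $z_K=(C_2q)^{K/(K\beta-1)}$. For large $C_2$, condition (4) holds, and
$$V_K\le Cq^{(K+1)/(K\beta-1)}.$$
Since $q\ge\rho^{1/\beta}$ and $n\rho^{2/(2\beta-1)}\ge1$, we have $\delta\le1/(n\rho^{1/\beta})\le q^{1/(2\beta-1)}$. The ratio $(K+1)/(K\beta-1)$ decreases in $K$, so $\delta^3$ obeys the same bound as $V_K$.

Using $M\pi^2\le Cq$ in (6), we conclude that
$$mM\chi^2\le C\log(2p)\sum_{K\le D}I_K(\rho)+o(1).$$
For small $c_0$ this gives (5). ∎

Apply the proposition with $\rho=c\bar\rho$ and small $c$. Its hypotheses follow from (1) and from $I_K(c\bar\rho)\le c^4$. This completes the proof of Theorem 2. ∎

#### C.4 Lower bound in Theorem 1

Choose $\rho$ so that $\lambda=c\log n$. Since $m\ge1$, the hypothesis forces $m^*\ge n^\eta$. Consequently $w\ge64H$ and
$$mq^{1+1/\beta}\le n^{-\eta+o(1)}.$$
Also $q\ge1/n$ and $\delta\le n^{-1/2}$, so $\delta^3\le q^{1/\beta}$.

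We now let the number of matched moments grow. Fix a small $\varepsilon>0$ and take every $z_K=z$, where $z^{\beta+\varepsilon}=n^\varepsilon q$. Then
$$\sum_{\mathbf l\in\mathcal L_K}2^{\beta|\mathbf l|}\le z^{-(\beta+\varepsilon)}(1-2^{-\varepsilon})^{-K},\qquad V_K\le z^{1-\varepsilon}\int_{[0,1]^K}\prod_jv_j^{\varepsilon-1}dv=z^{1-\varepsilon}\varepsilon^{-K}.$$

Take $D=\lfloor\varepsilon'\log n\rfloor$, with $\varepsilon'$ so small that $(C/\varepsilon)^D\le n^{\varepsilon/2}$. By (3), $\pi\|\sigma\|_{TV}\le n^{-\varepsilon/2}$, so (4) holds.

In (6), take the constant $x=\exp(4\beta/\varepsilon')$, and then choose $c$ so small that $8bx\le\varepsilon\log n$. We have $z^{1-\varepsilon}\le n^{C\varepsilon}q^{1/\beta}$ and $mM\le n^{4\beta-2}$. Hence
$$mM\chi^2\le n^{C\varepsilon}\,mq^{1+1/\beta}+8n^{-2+\varepsilon}.$$
This tends to zero when $\varepsilon$ is small relative to $\eta$. Thus (5) holds, which proves Theorem 1. ∎

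#### C.5 Proof of Corollary 1

For fixed $w$ we have $m^*\asymp n^{\gamma^*}$. The $K$th term in the supremum equals a given value $e$ exactly when
$$\gamma=K\Big(\frac{(2\beta+1)e}{\beta}-1\Big)+\frac{e(\beta+1)}{\beta}\cdot\frac K{K\beta-1}.\tag{8}$$
At $e=\beta/(2\beta+1)$, the right side decreases strictly to $\gamma^*$ as $K\to\infty$. So the supremum equals $\beta/(2\beta+1)$ for $\gamma\le\gamma^*$. For $\gamma>\gamma^*$ it is larger and is attained, and the maximizing $K$ tends to infinity as $\gamma\downarrow\gamma^*$.

Theorems 1 and 2 give the stated rate for $\gamma\ne\gamma^*$. At $\gamma=\gamma^*$, Algorithm 1 gives the upper bound. For the lower bound, apply Proposition 1 with $\lambda=n^{-\varepsilon}$ and arbitrarily small $\varepsilon$. It applies because $I_K\le m\lambda^2q^{1+1/\beta}\to0$.

The right side of (8) is convex in $K$, so comparing consecutive even orders gives the table. ∎
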